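# STARC Revisited: A Direct Proof Of Soundness And Completeness

Claude

*Autonomous unpublished manuscript*

## Abstract

A distance between reward functions should tell us how much can be lost by optimising one in place of the other. Skalse et al. (2024) showed that their STARC metrics do this: each of them bounds worst-case regret from above and from below. Their proof combines several trigonometric estimates with two results from earlier papers. Recent work offers a shorter route, through convex duality over occupancy measures. In this paper we give a proof that needs neither trigonometry nor duality. It has a single lemma, which follows from the Bellman equation, and which turns any short vector in reward space into an explicit policy. Both bounds then take a few lines. The proof is self-contained, and covers every STARC metric under the original assumptions.

## 1 Introduction

The reward function given to a reinforcement learning agent is often only an approximation of the intended one. It is therefore important to know when two reward functions are close enough to be used interchangeably. Comparing them entry by entry does not settle this, because potential shaping and rescaling can change the entries drastically without changing any preference between policies. STARC metrics (Skalse et al., 2024) remove these degrees of freedom before measuring a distance. The main theorem about them says that they are *sound* and *complete*. Together, these properties mean that STARC distance equals normalised worst-case regret, up to constant factors.

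Most of the difficulty lies in completeness. Starting from two distant reward functions, one must produce two *policies* about which they disagree. One option is to look for these policies in the polytope of occupancy measures, but this means transporting angles from the space of canonicalised rewards to a different space. Another option is to deduce their existence from a duality theorem. Both options also need a separate description of the rewards under which all policies are equally good.

In this paper, we write the policies down instead. Let $c$ be the canonicalisation function of the metric, let $J_R(\pi)$ be the expected return of $\pi$ under $R$, and let $\pi_0$ be the uniformly random policy. For every sufficiently short vector $h$, we give a policy $\pi_h$ such that

$$
J_R(\pi_h)-J_R(\pi_0)=\langle h,c(R)\rangle\qquad\text{for every reward function }R. \tag{1}
$$

Finding a policy on which two rewards disagree thus reduces to finding a vector that has suitable inner products with two given vectors. This takes one step of Gram–Schmidt.

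### 1.1 Related Work

Pseudometrics on reward functions were proposed by Gleave et al. (2021). The definitions and theorems that we consider are due to Skalse et al. (2024), and are presented again by Skalse & Abate (2024). The original proof imports a characterisation of the rewards that order policies identically (Skalse & Abate, 2023, Theorem 2.6). It also imports the fact that the set of occupancy measures contains a ball in its affine hull (Skalse et al., 2022). We assume neither result. We do keep the original idea of making a small move to which the second reward is indifferent.

The closest later work is Li et al. (2026). For finite-horizon MDPs, their Theorem 4 uses a Lagrange multiplier to identify worst-case regret with the infimum, over $\lambda>0$, of the range of $J_1-\lambda J_2$. They also obtain a factor-two comparison with the STARC metric that uses this range for both normalisation and distance. An identity of the same kind was derived from the minimax theorem by Nascimento (2025, Theorem 1), in the setting of utilitarian aggregation. These results give the shortest earlier route to the theorem that we know of. Appendix A compares it with ours.

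Several of our ingredients are classical. Normalising positive state-action weights to obtain a policy comes from the linear programming approach to MDPs (Puterman, 1994, Section 6.9). Shaping a reward with a value function goes back to Ng et al. (1999), and underlies both the performance difference lemma (Kakade & Langford, 2002) and the VAL canonicalisation of Skalse et al. (2024). Inequality (6) below is a case of an inequality of Massera & Schäffer (1958). The subtraction step in our soundness proof is also standard (see e.g. Li et al., 2026, Theorem 3). Our contribution is to state (1) directly for an arbitrary $c$, to prove it from the Bellman equation, and to show that it carries the whole theorem.

### 1.2 Preliminaries

We fix finite sets of states $\mathcal S$ and actions $\mathcal A$, a transition function $\tau$, an initial state distribution $\mu_0$, and a discount $\gamma\in(0,1)$. As in Skalse et al. (2024), every state is assumed to be reachable, and a *policy* is a map $\pi:\mathcal S\to\Delta(\mathcal A)$.

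Let $\mathcal R$ be the vector space of *reward functions* $R:\mathcal S\times\mathcal A\times\mathcal S\to\mathbb R$, with the standard inner product $\langle\cdot,\cdot\rangle$ and Euclidean norm $\|\cdot\|$. We treat a function of $(s,a)$ as a reward that ignores its third argument. In particular, $e_{sa}\in\mathcal R$ is the indicator of the pair $(s,a)$. We write

$$
J_R(\pi)=\mathbb E_\pi\Big[\sum_{t\ge0}\gamma^tR(S_t,A_t,S_{t+1})\Big],
\qquad
\rho(R)=\max_\pi J_R(\pi)-\min_\pi J_R(\pi),
$$

and abbreviate $J_{R_i}$ to $J_i$. Note that $J_R(\pi)$ is linear in $R$, and that $|J_R(\pi)|\le\|R\|/(1-\gamma)$. The expected return of $\pi$ from state $s$ is denoted $V_R^\pi(s)$.

*Potential shaping* adds $\gamma\Phi(s')-\Phi(s)$ to $R(s,a,s')$, for some $\Phi:\mathcal S\to\mathbb R$. An *$S'$-redistribution* is any change to $R$ that preserves each of the means $\mathbb E_{S'\sim\tau(s,a)}[R(s,a,S')]$. We write $R\sim R'$ if some combination of these operations turns $R$ into $R'$. We will use two elementary facts.

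**(F1)** If $R\sim R'$, then $J_R(\pi)-J_{R'}(\pi)$ does not depend on $\pi$. Indeed, redistribution preserves the expected reward at each step, and the discounted shaping terms telescope to $-\Phi(S_0)$.

**(F2)** For any $R$ and $\pi$, the *advantage function*

$$
A(s,a)=\mathbb E_{S'\sim\tau(s,a)}\big[R(s,a,S')+\gamma V_R^\pi(S')-V_R^\pi(s)\big]
$$

satisfies $A\sim R$, and $\sum_a\pi(a\mid s)A(s,a)=0$ for every $s$. The first claim holds because $A$ is obtained by shaping with $V_R^\pi$ and then averaging over $S'$. The second is the Bellman equation for $V_R^\pi$.

The only other tool we need is the equivalence of norms on a finite-dimensional vector space.

## 2 STARC Metrics

This section recalls the metrics of Skalse et al. (2024). They are built by first choosing one representative from each class of $\sim$.

**Definition 1.** A *canonicalisation function* is a linear map $c:\mathcal R\to\mathcal R$ such that $c(R)\sim R$ for all $R$, and such that $c(R)=c(R')$ exactly when $R\sim R'$.

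One example is the orthogonal projection whose kernel is the subspace $\{R:R\sim0\}$. The definition implies that $c(c(R))=c(R)$, so $c$ fixes every element of $\mathrm{Im}(c)$. The representatives are then rescaled and compared.

**Definition 2.** Let $c$ be a canonicalisation function and $n$ a norm on $\mathrm{Im}(c)$. The *standardisation* of $R$ is $\hat R=c(R)/n(c(R))$, with $\hat R=0$ if $c(R)=0$. Let $m$ be a metric on the standardised rewards that lies between two positive multiples of the distance induced by some norm. Then $d(R_1,R_2)=m(\hat R_1,\hat R_2)$ is a *STARC metric*.

By equivalence of norms on $\mathrm{Im}(c)$, the condition on $m$ gives constants $\ell,u>0$ such that

$$
\ell\cdot n(\hat R_1-\hat R_2)\;\le\;d(R_1,R_2)\;\le\;u\cdot n(\hat R_1-\hat R_2)\qquad\text{for all }R_1,R_2. \tag{2}
$$

Since $m$ is a metric, $d$ is a pseudometric on $\mathcal R$.

## 3 Theoretical Results

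We now state the results, which are all proved in Appendix B. The first says that a small distance guarantees low regret.

**Definition 3.** A pseudometric $d$ on $\mathcal R$ is *sound* if, for some $U>0$, all rewards $R_1,R_2$ and all policies with $J_2(\pi_2)\ge J_2(\pi_1)$ satisfy

$$
J_1(\pi_1)-J_1(\pi_2)\le U\cdot\rho(R_1)\cdot d(R_1,R_2). \tag{3}
$$

**Theorem 1.** *Every STARC metric is sound.*

The left side of (3) is the cost, under $R_1$, of a change of policy that $R_2$ accepts. The second result says that if the distance is large, then some such change is costly.

**Definition 4.** A pseudometric $d$ on $\mathcal R$ is *complete* if two conditions hold. First, for some $L>0$, all rewards $R_1,R_2$ admit policies with $J_2(\pi_2)\ge J_2(\pi_1)$ and

$$
J_1(\pi_1)-J_1(\pi_2)\ge L\cdot\rho(R_1)\cdot d(R_1,R_2). \tag{4}
$$

Second, $d(R_1,R_2)=0$ whenever $\rho(R_1)=\rho(R_2)=0$.

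**Theorem 2.** *Every STARC metric is complete. Moreover, $\pi_1$ can always be taken to be the uniformly random policy.*

As in the original statements, $U$ and $L$ may depend on the environment and on $d$, but not on the rewards. The last sentence of Theorem 2 means that one starting policy serves for all pairs of rewards.

Two known consequences follow quickly. The first includes Theorem 2.6 of Skalse & Abate (2023), which was an input to the original proof.

**Proposition 1.** *For any STARC metric $d$, the following are equivalent: (i) $d(R_1,R_2)=0$; (ii) $R_1\sim kR_2$ for some $k>0$; (iii) $J_1$ and $J_2$ order the policies identically.*

The second is the uniqueness property of Skalse et al. (2024).

**Proposition 2.** *If two pseudometrics on $\mathcal R$ are sound and complete, then each is at most a constant multiple of the other.*

## 4 Discussion

We have derived both regret bounds for STARC metrics from the identity (1). It says that, around a policy which tries every action, the canonicalised reward acts as an exact gradient of the return. Moving along that gradient shows that $\rho(R)$ is at least proportional to the size of $c(R)$, which is what soundness needs. Moving against one reward without moving against the other gives completeness.

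Our argument does not optimise the constants. When the exact worst-case regret is wanted, the dual formula of Li et al. (2026) is the appropriate tool. Like the original theorem, ours also concerns finite environments. An extension to infinite ones would need substitutes for the equivalence of norms and for the positive lower bound on how often $\pi_0$ visits each state-action pair.

## A Comments on Earlier Proofs

The table below shows how three arguments handle the four tasks that the theorem poses. The duality column describes the argument outlined in Section 5.3 of Li et al. (2026), completed in the shortest way we know so as to cover all STARC metrics. All three arguments also use the equivalence of norms.

| Task | Skalse et al. (2024) | Via duality | This paper |
|---|---|---|---|
| Supply enough policies | Imported ball of occupancy measures | Convexity and compactness of the occupancy set | Lemma 1 |
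| Show that $\rho(R)=0$ forces $c(R)=0$ | Imported policy ordering theorem | A separate argument | One substitution in Lemma 1 |
| Find a costly pair of policies | Angle distortion under linear maps, then a planar section | Strong duality or minimax | One substitution in Lemma 1 |
| Allow any norm $n$ | Two lemmas on angles in convex bodies | Triangle inequality | Triangle inequality |

Lemma 1 is no harder than the first step of the duality route. The usual proof that stationary policies have a convex set of occupancy measures also normalises state-action weights to a policy, and then checks that this policy reproduces them. By applying that construction to well-chosen weights, we settle the first three tasks at once.

## B Main Proofs

Fix a STARC metric $d$, with $c$ and $n$ as in Definition 2, and let $\pi_0$ be the uniformly random policy.

### B.1 Soundness

We start with the lemma on which both theorems rest.

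**Lemma 1.** *There is an $\varepsilon>0$ such that, for every $h\in\mathcal R$ with $\|h\|\le\varepsilon$, some policy $\pi_h$ satisfies*

$$
J_R(\pi_h)-J_R(\pi_0)=\langle h,c(R)\rangle\qquad\text{for all }R\in\mathcal R.
$$

*Proof.* Define the weights

$$
w(s,a)=J_{e_{sa}}(\pi_0)+\langle h,c(e_{sa})\rangle .
$$

The first term is positive, because $s$ is reachable and $\pi_0$ gives every action positive probability. There are finitely many pairs $(s,a)$, so we can choose $\varepsilon>0$ such that all weights are positive whenever $\|h\|\le\varepsilon$. Let

$$
\pi_h(a\mid s)=\frac{w(s,a)}{\sum_b w(s,b)} .
$$

Given $R$, let $A$ be its advantage function under $\pi_h$. By (F2), $A$ has mean zero under $\pi_h$ in every state. Hence $J_A(\pi_h)=0$, and also $\sum_a w(s,a)A(s,a)=0$ for every $s$. Since $A=\sum_{s,a}A(s,a)\,e_{sa}$, linearity gives

$$
J_A(\pi_h)=0=\sum_{s,a}w(s,a)A(s,a)=J_A(\pi_0)+\langle h,c(A)\rangle .
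$$

This is the required identity for the reward $A$. But $A\sim R$, so $J_A(\pi_h)-J_A(\pi_0)=J_R(\pi_h)-J_R(\pi_0)$ by (F1), and $c(A)=c(R)$ by Definition 1. ∎

For nonzero $v\in\mathrm{Im}(c)$, taking $R=v$ and $h=\varepsilon v/\|v\|$ shows that $\rho(v)\ge\varepsilon\|v\|$. We also have $\rho(v)\le2\|v\|/(1-\gamma)$. Since $n$ is equivalent to $\|\cdot\|$ on $\mathrm{Im}(c)$, there are therefore constants $\alpha,\beta>0$ with

$$
\alpha\,n(v)\;\le\;\varepsilon\|v\|\;\le\;\rho(v)\;\le\;\beta\,n(v)\qquad\text{for all }v\in\mathrm{Im}(c). \tag{5}
$$

**Reduction to standardised rewards.** Given $R_1$ and $R_2$, write $x=\hat R_1$, $y=\hat R_2$, and $\delta=d(R_1,R_2)$. By (F1), $J_1$ and $J_2$ are positive multiples of $J_x$ and $J_y$, up to additive constants. It thus suffices to prove (3) and (4) with $J_x$, $J_y$, $\rho(x)$ in place of $J_1$, $J_2$, $\rho(R_1)$.

If $x=0$, then both sides of (3) and (4) vanish, and in (4) we may take $\pi_1=\pi_2=\pi_0$. When proving these two inequalities we may therefore assume that $n(x)=1$. By (5), we then have $\alpha\le\rho(x)\le\beta$.

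**Theorem 1.** *Every STARC metric is sound.*

*Proof.* Suppose that $J_y(\pi_2)\ge J_y(\pi_1)$. Using (5), (2), and $\rho(x)\ge\alpha$, we get

$$
J_x(\pi_1)-J_x(\pi_2)\le J_{x-y}(\pi_1)-J_{x-y}(\pi_2)\le\rho(x-y)\le\beta\,n(x-y)\le\frac{\beta}{\alpha\ell}\,\rho(x)\,\delta .
$$

Thus (3) holds with $U=\beta/(\alpha\ell)$. ∎

### B.2 Completeness

We keep the notation and the reduction above.

**Theorem 2.** *Every STARC metric is complete. Moreover, $\pi_1$ can always be taken to be the uniformly random policy.*

*Proof.* Let $z=x-\lambda y$, where $\lambda=\langle x,y\rangle/\|y\|^2$ if $\langle x,y\rangle>0$, and $\lambda=0$ otherwise. In the first case $z$ is orthogonal to $y$, and in the second case $z=x$. Either way,

$$
\langle z,y\rangle\le0\qquad\text{and}\qquad\langle z,x\rangle=\|z\|^2 .
$$

We also have

$$
n(x-y)\le2\,n(z). \tag{6}
$$

This is clear if $y=0$. Otherwise $n(y)=1$, so $|1-\lambda|=|n(x)-n(\lambda y)|\le n(z)$, and hence $n(x-y)\le n(z)+|1-\lambda|\le2\,n(z)$.

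Now apply Lemma 1 with $h=-\varepsilon z/\|z\|$, or with $h=0$ if $z=0$. Let $\pi_1=\pi_0$ and $\pi_2=\pi_h$. Then $J_y(\pi_2)-J_y(\pi_1)=\langle h,y\rangle\ge0$. Using (5), (6), (2), and $\rho(x)\le\beta$, we get

$$
J_x(\pi_1)-J_x(\pi_2)=-\langle h,x\rangle=\varepsilon\|z\|\ge\alpha\,n(z)\ge\frac\alpha2\,n(x-y)\ge\frac{\alpha}{2\beta u}\,\rho(x)\,\delta .
$$

Thus (4) holds with $L=\alpha/(2\beta u)$.

For the second condition of Definition 4, let $R_1,R_2$ be any rewards with $\rho(R_1)=\rho(R_2)=0$. Then $\rho(c(R_i))=0$ by (F1), so $c(R_i)=0$ by (5). Hence $d(R_1,R_2)=m(0,0)=0$. ∎

### B.3 Other Proofs

*Proof of Proposition 1.* If (i) holds, then $\hat R_1=\hat R_2$. So $c(R_1)=c(kR_2)$ for some $k>0$, which gives (ii). By (F1), (ii) implies (iii).

Now assume (iii). If $\rho(R_1)=0$, then $\rho(R_2)=0$, and (i) follows from the second condition of completeness. Otherwise, the policies given by Theorem 2 satisfy $J_1(\pi_2)\ge J_1(\pi_1)$, and so (4) forces $d(R_1,R_2)=0$. ∎

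*Proof of Proposition 2.* We follow Skalse et al. (2024). Let $d$ and $d'$ be sound and complete, let $L$ be the completeness constant of $d$, and let $U'$ be the soundness constant of $d'$. If $\rho(R_1)>0$, take the policies that (4) provides for $d$, and apply (3) for $d'$ to them. This gives

$$
L\cdot d(R_1,R_2)\le U'\cdot d'(R_1,R_2).
$$

If $\rho(R_2)>0$, the same inequality follows by exchanging the two rewards. If both ranges vanish, then so do both distances. Exchanging $d$ and $d'$ gives the opposite bound. ∎
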